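# The Least Feedback Rate for Secrecy at No Rate Loss in Gaussian Multiple-Access Wiretap Channels with Degraded Message Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Li, Liang, Ma and Shamai proved that perfect output feedback gives weak secrecy at no rate loss on the two-user Gaussian multiple-access channel with degraded message sets and a physically degraded wiretapper. This holds with or without a Gaussian state known noncausally to both transmitters. We determine how much feedback the conclusion needs. The receiver may send arbitrary causal feedback to both transmitters over a private link of average rate $R_f$. We prove that the whole capacity region is securely achievable if and only if $R_f$ is at least an explicit finite threshold. Deterministic codes attain the threshold with strong secrecy, and the converse holds under weak secrecy. For every $R_f$ we also determine the secrecy sum capacity, the whole secrecy capacity region without state, and the region with state to within half a bit in one rate. Without state, these further results assume that the transmitters share randomness.

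**Index Terms.** Degraded message sets, dirty paper coding, multiple-access channel, rate-limited feedback, strong secrecy.

## I. Introduction

In the two-user Gaussian multiple-access channel with degraded message sets (GMAC-DMS), one transmitter holds a message $W_1$ and the other holds both $W_1$ and $W_2$. Its capacity region is not changed by feedback, or by an additive Gaussian state known noncausally to both transmitters [1], [2].

The study of secrecy over noisy channels began with Wyner [3]. Two kinds of feedback are known to help.

- **Perfect output feedback.** Ahlswede and Cai [4] extracted a key from the fed-back outputs. Gündüz, Brown and Poor [5] showed that the Schalkwijk–Kailath (SK) scheme is weakly secure at capacity. Dai *et al.* extended this to the dirty paper channel [6], and then to the whole capacity region of the GMAC-DMS with or without state [1, Theorems 1 and 2]. These schemes feed back real numbers. Their first channel uses carry the messages uncoded, so the total leakage does not vanish.
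- **Rate-limited feedback.** Ardestanizadeh, Franceschetti, Javidi and Kim [7] found the secrecy capacity of the single-user physically degraded channel without state. Causal state was studied in [8], and inner and outer bounds for a multiple-access model were given in [9]. A general multiterminal bound that recovers the key-rate bound of [7] appears in [10].

For noncausal state and no feedback, achievable rates were given in [11], [12]. El-Halabi *et al.* [13] obtained the single-user degraded Gaussian secrecy capacity to within half a bit. We know of no matching converse for general parameters when noncausal state and rate-limited feedback are combined.

This paper studies the channels of [1] with a private feedback link of rate $R_f$. Let $P_1,P_2$ be the powers and $Q\ge0$ the state variance. Let $\sigma_1^2$ be the receiver's noise variance and $\sigma_2^2$ the wiretapper's additional noise variance. The contributions are as follows.

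**1)** We find the least feedback rate at which secrecy costs nothing (Theorem 3). Define

$$R^*(P)=\frac12\ln\Big(1+\frac{Px}{1+\sigma_1^2x}\Big),\qquad x=\Big[\frac1{\sigma_2^2}-\frac{Q}{(P+\sigma_1^2)(P+Q+\sigma_1^2)}\Big]^+ .\tag{1.1}$$

The secrecy capacity region equals the capacity region of the GMAC-DMS if and only if

$$R_f\ge R^*\big((\sqrt{P_1}+\sqrt{P_2})^2\big).$$

We also find the least rate for each Pareto-optimal rate pair separately. The codes are deterministic and strongly secure, so Theorems 1 and 2 of [1] follow with strong secrecy.

**2)** For every $R_f$ we determine the secrecy sum capacity (Corollary 1). For $Q=0$ we determine the whole region. For $Q>0$ our inner and outer bounds have the same sum-rate constraints and differ by at most half a bit in $R_2$. When $Q=0$, these results assume shared randomness at the transmitters. When $Q>0$, none is needed.

**3)** The main new tool is an entropy inequality (Lemma 3). With a state, the receiver could use the link to describe its output and so build a key from the state. A converse must therefore condition on the feedback, after which the channel noise is neither Gaussian nor independent of the input. Lemma 3 uses only the power of that noise. It shows that, for the sum rate, nothing is better than feeding back a fresh key.

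The coding scheme combines known ideas: the fed-back key of [7], dirty paper coding [14], [2], the rate expression of [11], [12], inputs correlated with the state [15], and likelihood encoding [16], [17]. The converse uses the I-MMSE identity [18] along a family of auxiliary receivers, in the spirit of [19]. It also uses the tradeoff between rate and state information from [20].

Logarithms are natural, $C(x)=\frac12\ln(1+x)$, and $[x]^+=\max\{x,0\}$. For random vectors in $\mathbb R^N$ we write $\langle A,B\rangle=\frac1N\sum_iE[A_iB_i]$ and $\|A\|^2=\langle A,A\rangle$. Total variation distance is abbreviated TV.

Section II gives the model and preliminaries, Section III the scheme, and Section IV the converse and capacity results. Section V concludes.

## II. Model Formulation and Preliminary

### A. Model formulation

At time $i\in\{1,\dots,N\}$, the receiver and the wiretapper observe

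$$Y_i=X_{1,i}+X_{2,i}+S_i+\eta_{1,i},\qquad Z_i=Y_i+\eta_{2,i}.\tag{2.1}$$

The sequences $S_i\sim\mathcal N(0,Q)$ and $\eta_{j,i}\sim\mathcal N(0,\sigma_j^2)$ are i.i.d. The case $Q=0$ is the channel without state. The inputs satisfy $\|X_j^N\|^2\le P_j$, and $P_j,\sigma_j^2>0$. By scaling, we take

$$\sigma_1^2=1,\qquad c=1/\sigma_2^2 .$$

After observing $Y_i$, the receiver draws $F_i$ from an arbitrary conditional law given $(Y^i,F^{i-1})$ and sends it to both transmitters. The wiretapper does not see it. The feedback alphabets satisfy

$$\sum_{i=1}^N\ln|\mathcal F_i|\le NR_f .\tag{2.2}$$

The message pair $W=(W_1,W_2)$ is uniform on $\mathcal W_1\times\mathcal W_2$. The transmitters may share a random variable $\Omega$ that no one else sees; this includes private randomization. The variables $W,\Omega,S^N,\eta_1^N,\eta_2^N$ are independent. The input $X_{1,i}$ is a function of $(W_1,S^N,\Omega,F^{i-1})$, and $X_{2,i}$ is a function of $(W,S^N,\Omega,F^{i-1})$. The receiver decodes $W$ from $(Y^N,F^N)$.

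A code is *deterministic* if $\Omega$ is constant and each $F_i$ is a function of $Y^i$. Such a code can also be run with perfect output feedback.

A pair $(R_1,R_2)$ is achievable with *strong secrecy* if some sequence of codes has $\liminf\frac1N\ln|\mathcal W_j|\ge R_j$, vanishing average error probability, and $I(W;Z^N)\to0$. *Weak secrecy* asks only that $\frac1NI(W;Z^N)\to0$. We write $\mathcal C_s(R_f)$ for the secrecy capacity region. Our inner bound is proved under strong secrecy and our outer bound under weak secrecy, so every statement about $\mathcal C_s(R_f)$ holds under either criterion.

Put $P(\rho)=P_1+P_2+2\rho\sqrt{P_1P_2}$. Without a secrecy constraint, the capacity region with or without perfect feedback is [1]

$$\mathcal C_{\rm dms}=\bigcup_{0\le\rho\le1}\big\{(R_1,R_2)\in\mathbb R_+^2:\ R_2\le C((1-\rho^2)P_2),\ R_1+R_2\le C(P(\rho))\big\}.\tag{2.3}$$

Let $\mathbf b(\rho)$ be the pair that meets both constraints with equality. These pairs are the Pareto-optimal points of $\mathcal C_{\rm dms}$.

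### B. Preliminary: a dirty paper test channel

For $P>0$, let $\mathcal A(P)$ be the set of triples $(p,a,\beta)$ with

$$p>0,\qquad a\ge0,\qquad p+(a-1)^2Q\le P,\qquad 0\le\beta\le\frac a{1+p}.$$

When $Q=0$ we fix $a=1$. For each triple define

$$\alpha=a-\beta,\qquad r=\frac\alpha p-\beta\ge0,\qquad V=1+p+a^2Q,$$

$$\delta=\frac1{1+Q(\beta^2+\alpha^2/p)},\qquad d=Q\delta,\qquad \kappa=1-r^2d,$$

and

$$G_1=\frac12\ln(V\delta),\qquad G_2=\frac12\ln\frac{1+c-\beta^2d}{c+1/V}.\tag{2.4}$$

Our results are expressed through

$$\Gamma(P,R_f)=\sup_{\mathcal A(P)}\min\{G_1,\ G_2+R_f\}.\tag{2.5}$$

To interpret these quantities, let $\xi\sim\mathcal N(0,p)$ be independent of $S$, and put $U=\xi+\alpha S$, $Y=U+\beta S+\eta_1$ and $Z=Y+\eta_2$. Then $\operatorname{Var}(S|U,Y)=d$ and $1/\operatorname{Var}(Y|U)=1-\beta^2d$. Hence

$$G_1=I(U;Y)-I(U;S),\qquad G_2=I(U;Y)-I(U;Z).\tag{2.6}$$

Expanding gives $(1+p)/\delta-Qpr^2=V$. Also $r^2d\le\alpha^2d/p^2\le1/p$. Therefore

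$$V\delta=1+\kappa p,\qquad 1-1/p\le\kappa\le1 .\tag{2.7}$$

**Lemma 1.**

(a) The supremum in (2.5) is attained, $0<\Gamma(P,R_f)\le C(P)$, and $\Gamma$ is upper semicontinuous.

(b) $\Gamma(P,R_f)=C(P)$ if and only if $R_f\ge R^*(P)$. In that case every maximizer has $p=P$ and $\kappa=1$. The function $R^*$ is nondecreasing.

(c) If $Q=0$, then $\kappa=1$ and $\Gamma(P,R_f)=C(P)-\big[C\big(P/(1+\sigma_2^2)\big)-R_f\big]^+$.

*Proof:* See Appendix A. ∎

### C. Preliminary: soft covering

The next lemma is standard [16]. Rounding of codebook sizes is suppressed throughout.

**Lemma 2.** Let $(A,B,O)$ be jointly Gaussian with $I(A,B;O)<\infty$, where $A$ or $B$ may be constant. Draw $e^{nR'}$ independent words $A^n(j)$ from $P_A^n$. For each $j$, draw $e^{nR''}$ conditionally independent words $B^n(j,l)$ from $P_{B|A}^n$. Send the pair with index $(j,l)$ through $P^n_{O|AB}$.

(a) Let $(j,l)$ be uniform. If $R'>I(A;O)$ and $R'+R''>I(A,B;O)$, then the expected TV between the output law and $P_O^n$ is exponentially small in $n$.

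(b) Let $j$ be fixed and $l$ uniform. If $R''>I(B;O|A)$, then the expected TV between the output law and $P^n_{O|A}(\cdot|A^n(j))$ is exponentially small in $n$.

*Proof:* See Appendix B. ∎

## III. A Strongly Secure Scheme with Rate-Limited Feedback

In this section we build a two-layer dirty paper code whose codebook is selected by a fed-back key. We then remove the randomization.

For each $\rho\in[0,1]$, fix a maximizer for $\Gamma(P(\rho),R_f)$ and let $\kappa(\rho)$ be its value of $\kappa$. By (2.7) and Lemma 1(a), $\kappa(\rho)>0$.

**Theorem 1.** Let $0\le\rho\le1$. Every nonnegative pair with

$$R_2\le C\big(\kappa(\rho)(1-\rho^2)P_2\big),\qquad R_1+R_2\le\Gamma(P(\rho),R_f)\tag{3.1}$$

is achievable with strong secrecy. Deterministic codes suffice if $Q>0$, or if $R_f\ge R^*(P(\rho))$.

The proof occupies the rest of this section.

### A. Choice of the layers and rates

Let $(p,a,\beta)$ be the chosen maximizer. Put $p_2=\min\{p,(1-\rho^2)P_2\}$ and $p_1=p-p_2$, and define $\rho'\ge\rho$ by $(1-\rho'^2)P_2=p_2$. Since $\Gamma\le G_1=C(\kappa p)$, every pair in (3.1) has $R_2\le C(\kappa p_2)$.

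Let $\xi_1\sim\mathcal N(0,p_1)$, $\xi_2\sim\mathcal N(0,p_2)$ and $S$ be independent. With $\omega=\sqrt{P_1}/(\sqrt{P_1}+\rho'\sqrt{P_2})$, define

$$U_j=\xi_j+\frac{\alpha p_j}{p}S,\quad X_0=\xi_1+(a-1)S,\quad X_1=\omega X_0,\quad X_2=(1-\omega)X_0+\xi_2 .\tag{3.2}$$

We have $E[X_0^2]\le P(\rho')-p_2=(\sqrt{P_1}+\rho'\sqrt{P_2})^2$, so $E[X_j^2]\le P_j$.

The sum $U=U_1+U_2$ gives the test channel of Section II-B. Moreover, $U_1-(p_1/p)U$ is independent of $(U,S,Y,Z)$. Hence $(U_1,U_2)\to U\to(S,Y,Z)$ is a Markov chain.

We need two facts. The first is

$$I(U_2;Y|U_1)-I(U_2;S|U_1)=C(\kappa p_2).\tag{3.3}$$

This is clear for $Q=0$. For $Q>0$, put $d_1=\operatorname{Var}(S|U_1,Y)$. The left side of (3.3) equals

$$I(U_2;Y|U_1,S)-I(U_2;S|U_1,Y)=C(p_2)+\tfrac12\ln(d/d_1),$$

and (3.3) follows from

$$\frac1{d_1}=\frac1Q+\frac{\alpha^2p_1}{p^2}+\frac{(\beta+\alpha p_2/p)^2}{1+p_2}=\frac1d-\frac{r^2p_2}{1+p_2}.$$

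For the second fact, let $\Delta=I(U;Z)-I(U;S)=G_1-G_2$. Then

$$I(U_1;Z)-I(U_1;S)\le[\Delta]^+ .\tag{3.4}$$

Indeed, let $t,t_S,t_Z$ be the squared correlations of $U$ with $U_1,S,Z$, taken as zero for a constant variable. By the Markov chain, the left side is $\frac12\ln\frac{1-tt_S}{1-tt_Z}$. This is monotone in $t$, equals $0$ at $t=0$, and equals $\Delta$ at $t=1$.

For small $\epsilon>0$, choose

$$L_1=I(U_1;S)+[\Delta-R_f]^++\epsilon,\qquad L_2=I(U_2;S|U_1)+\epsilon .$$

Take $R_2<C(\kappa p_2)-\epsilon$ and $R_1+R_2<\Gamma-2\epsilon$. By (2.6), (3.3) and (3.4),

$$L_1>I(U_1;S),\qquad L_2>I(U_2;S|U_1),\tag{3.5}$$

$$R_2+L_2<I(U_2;Y|U_1),\qquad R_1+R_2+L_1+L_2<I(U_1,U_2;Y),\tag{3.6}$$

$$R_f+L_1>I(U_1;Z),\qquad R_f+L_1+L_2>I(U_1,U_2;Z).\tag{3.7}$$

If $p_2=0$, we omit the second layer, set $R_2=L_2=0$, and drop the two conditions that concern only that layer.

### B. Encoding, decoding and analysis

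*Codebook.* Let $k,l_1,l_2$ range over sets of sizes $e^{nR_f},e^{nL_1},e^{nL_2}$, and let $w_j$ range over a set of size $e^{nR_j}$. Draw words $u_1^n(k,w_1,l_1)$ from $P_{U_1}^n$. For each of them, draw words $u_2^n(k,w_1,l_1,w_2,l_2)$ from $P^n_{U_2|U_1}$.

*Encoding.* Transmission starts with a preamble of $n_0\ge2$ uses in which both inputs are zero, so $N=n_0+n$. After the first use, the receiver feeds back a uniform key $k$. Let $s^n$ be the state in the last $n$ uses.

Using $\Omega$, both transmitters select the same $l_1$, with probability proportional to $P^n_{S|U_1}(s^n|u_1^n)$. Transmitter 2 then selects $l_2$ with probability proportional to $P^n_{S|U_1U_2}(s^n|u_1^n,u_2^n)$. When $Q=0$, both choices are uniform.

The inputs are computed from (3.2), with $\xi_j^n=u_j^n-(\alpha p_j/p)s^n$. Transmitter $j$ sends zero instead if its word has energy above $n(P_j+\epsilon)$. A preamble of length $n_0=O(\epsilon n)$ then ensures both power constraints.

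*An ideal law.* Under the ideal law, all five indices are independent and uniform, the state is drawn from $P^n_{S|U_1U_2}$, and the inputs are not truncated. We claim that the expected TV between the actual and ideal laws is exponentially small.

Ignore truncation at first. Consider the intermediate law in which $l_1$ is uniform, the state is drawn from $P^n_{S|U_1}$, and $l_2$ is selected as in the encoder. By Bayes' rule, it differs from the actual law only in the distribution of the state given $(k,w_1,w_2)$. It differs from the ideal law only in the distribution of the state given $(k,w_1,w_2,l_1)$. Both differences are exponentially small by (3.5) and Lemma 2(b).

Under the ideal law averaged over the codebook, each input sequence is i.i.d. Gaussian with variance at most $P_j$. Truncation therefore has exponentially small probability, which proves the claim.

*Decoding.* Under the ideal law, the receiver knows $k$ and sees an ordinary superposition code on the memoryless channel $P_{Y|U_1U_2}$. By (3.6), joint typicality decoding of $(w_1,l_1,w_2,l_2)$ has vanishing expected error probability.

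*Secrecy.* Fix $(w_1,w_2)$. By (3.7) and Lemma 2(a), with $j=(k,l_1)$ and $l=l_2$, the ideal law of the wiretapper's block is exponentially close to $P_Z^n$ in expected TV. The wiretapper's preamble outputs are independent of the messages and of that block.

Markov's inequality now gives one codebook for which, under the actual law, the error probability vanishes and $\tau=\mathrm{TV}(P_{WZ^N},P_WP_{Z^N})$ is exponentially small.

Two laws on $M$ points at TV distance $\tau$ have entropies within $\tau\ln M+h_b(\tau)$, where $h_b$ is the binary entropy [21]. Averaging over $Z^N$ and using concavity gives

$$I(W;Z^N)\le\tau\ln(|\mathcal W_1||\mathcal W_2|)+h_b(\tau)\to0 .$$

Letting $\epsilon\to0$ proves that (3.1) is achievable.

### C. Removing the randomization

Let $A$ be Gaussian with variance $v>0$ and any mean. The fractional part of $e^nA$ is within TV distance $e^{-n}/\sqrt v$ of the uniform law on $[0,1)$. Indeed, adding to $A$ an independent variable uniform on $[0,e^{-n}]$ makes that fractional part exactly uniform, and changes the law of $A$ by at most $e^{-n}/\sqrt v$.

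In the preamble, $Y_1$ given $Z_1$ is Gaussian with a fixed positive variance. The receiver may therefore compute its key from the fractional part of $e^nY_1$. If $Q>0$, the same holds for $S_2$ given $Z_2$, so the fractional part of $e^nS_2$ may replace $\Omega$. The pairs $(Y_1,Z_1)$ and $(S_2,Z_2)$ are independent of each other, of $W$, and of all later states and noises. These replacements thus change $\tau$ and the error probability by $O(e^{-n})$.

It remains to treat $Q=0$ with $R_f\ge R^*(P(\rho))$. Here $R_f>0$, and Lemma 1(b) gives $G_1=\Gamma\le G_2+R_f$. Hence $L_1,L_2\le\epsilon$. The receiver can generate $l_1,l_2$ together with the key and feed them back. Adding $O(\epsilon n)$ uses to the preamble restores (2.2). This completes the proof of Theorem 1. ∎

## IV. Capacity Results with Rate-Limited Feedback

We first prove an outer bound for arbitrary feedback strategies. We then derive the capacity results and evaluate them on two examples. The superscript $N$ is omitted from vectors.

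### A. An entropy inequality

**Lemma 3.** Let $J$ and $\Theta$ be arbitrary random variables. Let $S,T,Y$ be random vectors in $\mathbb R^N$ with finite second moments, where $S$ and $T$ are functions of $(\Theta,J)$ and $\|Y-T\|^2\le1$. Let $Z=Y+\eta_2$, where $\eta_2\sim\mathcal N(0,c^{-1}I_N)$ is independent of $(J,\Theta,Y)$. Suppose that $d,\beta,r>0$ satisfy

$$\|(1/d+\beta r)S-(\beta+r)Y\|^2\le 1/d+2\beta r+r^2,\tag{4.1}$$

$$h(S|Y,J)\ge\frac N2\ln(2\pi e\,d),\tag{4.2}$$

$$c\ge\beta(\beta+r)d .\tag{4.3}$$

Then

$$I(Y;Z|J)\le I(Y;\Theta|J)+\frac N2\ln(1+c-\beta^2d).\tag{4.4}$$

*Proof:* See Appendix C. ∎

A condition such as (4.3) is necessary. In the test channel of Section II-B, take $\Theta=S$ and $T=U+\beta S$. Let $J$ consist of $U$ and a copy of $Y$ in independent Gaussian noise of variance $1/q$. Then (4.1) and (4.2) hold with equality, but

$$I(Y;Z|J)-I(Y;\Theta|J)=\frac12\ln\Big(1+\frac{c-\beta^2d}{1+q}\Big).$$

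This violates (4.4) when $c<\beta^2d$. The next proof shows that (4.3) holds automatically whenever the inequality is needed.

### B. The outer bound

**Lemma 4.** Every code with feedback rate $R_f$ and $\|X_1+X_2\|^2\le P$ satisfies

$$\frac1NI(W;Y,F)\le\Gamma\Big(P,\ R_f+\frac1NI(W;Z)\Big).$$

*Proof:* Write $\bar R=\frac1NI(W;Y,F)$ and $\Lambda=R_f+\frac1NI(W;Z)$. Put

$$\Theta=(S,\Omega),\qquad J=(W,F),\qquad T=X_1+X_2+S .$$

Then $T$ is a function of $(\Theta,J)$ and $\|Y-T\|^2=1$.

*Step 1: second moments.* Let $a=\langle T,S\rangle/Q$, or $a=1$ if $Q=0$, and let $p=\|T-aS\|^2$. Then $p+(a-1)^2Q=\|T-S\|^2\le P$. If $a<0$, replace $(a,S)$ by $(-a,-S)$ in what follows, keeping $T$ and $Y$. This preserves $p+(a-1)^2Q\le P$. Since $\eta_{1,i}$ is independent of $(S_i,T_i)$,

$$\langle Y-aS,S\rangle=0,\qquad\|Y-aS\|^2=1+p,\qquad\|Y\|^2=V .\tag{4.5}$$

*Step 2: information bounds.* Given $(Y^i,F^{i-1})$, the symbol $F_i$ is independent of $(W,\Theta)$. Hence

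$$N\bar R+I(\Theta;Y,F|W)=\sum_iI(W,\Theta;Y_i|Y^{i-1},F^{i-1})\le h(Y)-\frac N2\ln(2\pi e).\tag{4.6}$$

In the same way,

$$N\bar R\le I(W;Y,F|\Theta)\le\sum_ih(Y_i-aS_i)-\frac N2\ln(2\pi e)\le NC(p).\tag{4.7}$$

If $Q>0$, then (4.5) and (4.6) give

$$h(S|Y,J)=h(S)-I(S;Y,F|W)\ge\frac N2\ln\frac{2\pi e\,Qe^{2\bar R}}V.\tag{4.8}$$

Next, $J\to Y\to Z$ is a Markov chain and $H(F)\le NR_f$. Therefore

$$h(Y)=h(Y|Z)+I(J;Z)+I(Y;Z|J)\le\frac N2\ln\frac{2\pi e}{c+1/V}+N\Lambda+I(Y;Z|J),$$

where $h(Y|Z)$ is bounded through the linear estimate of $Y$ from $Z$. Substituting in (4.6), and using $I(\Theta;Y,F|W)\ge I(Y;\Theta|J)$, we obtain

$$\bar R\le\Lambda-\frac12\ln(c+1/V)+\frac1N\big[I(Y;Z|J)-I(Y;\Theta|J)\big].\tag{4.9}$$

*Step 3: choice of $\beta$.* We may assume $\bar R>0$, so $p>0$ by (4.7). Fix $0<R<\bar R$. It suffices to find $\beta\in[0,a/(1+p)]$ with $\min\{G_1,G_2+\Lambda\}\ge R$.

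Suppose first that $G_1\ge R$ at $\beta=0$. By (4.7), this covers $Q=0$. We have

$$I(Y;Z|J)-I(Y;\Theta|J)\le I(Y;Z|\Theta,J)\le h(Z-T)-h(\eta_2)\le\frac N2\ln(1+c).$$

So (4.9) gives $\bar R\le G_2+\Lambda$ at $\beta=0$, as required.

Otherwise $Q>0$ and $G_1<R$ at $\beta=0$. At $\beta=a/(1+p)$ we have $r=0$, so $G_1=C(p)>R$. Thus $G_1=R$ at some interior $\beta$, where $\beta,r>0$. If $G_2\ge G_1$ there, we are done. If $G_2<G_1$, we check the three hypotheses of Lemma 3.

- Since $\beta+r=\alpha/p$ and $1/d+\beta r=1/Q+a\alpha/p$, the vector in (4.1) is $S/Q-(\alpha/p)(Y-aS)$. By (4.5), its squared norm is $1/Q+\alpha^2(1+p)/p^2=1/d+2\beta r+r^2$.
- The equation $G_1=R$ says that $d=Qe^{2R}/V$. So (4.8) implies (4.2).
- The inequality $G_2<G_1$ says that $1+c-\beta^2d<(cV+1)\delta$, that is,
$$c(V\delta-1)>1-\delta-\beta^2d=\alpha^2d/p .$$
By (2.7) and $r>0$, we have $V\delta-1\le p<\alpha/\beta$. Hence $c>\alpha\beta d/p=\beta(\beta+r)d$, which is (4.3).

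Combining (4.4) with (4.9) gives $\bar R\le G_2+\Lambda$. ∎

**Theorem 2.** If $(R_1,R_2)$ is achievable with weak secrecy at feedback rate $R_f$, then for some $\rho\in[0,1]$,

$$R_2\le C\big((1-\rho^2)P_2\big),\qquad R_1+R_2\le\Gamma(P(\rho),R_f).\tag{4.10}$$

*Proof:* For the code of length $N$, let $\rho_N=|\langle X_1,X_2\rangle|/(\|X_1\|\|X_2\|)$, taken as zero if the denominator vanishes. Let $tX_1$ be the projection of $X_2$ on $X_1$. Then

$$\|X_1+X_2\|^2\le P(\rho_N),\qquad\|X_2-tX_1\|^2\le(1-\rho_N^2)P_2 .$$

With $\Theta=(S,\Omega)$, the input $X_{1,i}$ is a function of $(W_1,\Theta,F^{i-1})$. Therefore

$$I(W_2;Y,F|W_1,\Theta)\le\sum_i\big[h(X_{2,i}-tX_{1,i}+\eta_{1,i})-h(\eta_{1,i})\big]\le NC\big((1-\rho_N^2)P_2\big).$$

Fano's inequality and Lemma 4 now give

$$R_2\le C\big((1-\rho_N^2)P_2\big)+o(1),\qquad R_1+R_2\le\Gamma\big(P(\rho_N),R_f+o(1)\big)+o(1).$$

Pass to a subsequence on which $\rho_N$ converges, and use the upper semicontinuity of $\Gamma$. ∎

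### C. The least feedback rate and the sum capacity

**Theorem 3.** Let $Q\ge0$. For each $\rho\in[0,1]$,

$$\mathbf b(\rho)\in\mathcal C_s(R_f)\iff R_f\ge R^*(P(\rho)).$$

Consequently,

$$\mathcal C_s(R_f)=\mathcal C_{\rm dms}\iff R_f\ge R^*\big((\sqrt{P_1}+\sqrt{P_2})^2\big).$$

Sufficiency holds with deterministic codes and strong secrecy. Necessity holds with shared randomness, randomized feedback and weak secrecy.

*Proof:* If $R_f\ge R^*(P(\rho))$, Lemma 1(b) gives $\Gamma(P(\rho),R_f)=C(P(\rho))$ and $\kappa(\rho)=1$. Theorem 1 then achieves $\mathbf b(\rho)$ with deterministic codes.

Conversely, suppose that $\mathbf b(\rho)$ satisfies (4.10) with parameter $\tilde\rho$. The bound on $R_2$ forces $\tilde\rho\le\rho$. The sum bound gives

$$C(P(\rho))\le\Gamma(P(\tilde\rho),R_f)\le C(P(\tilde\rho)).$$

Hence $\tilde\rho=\rho$ and both inequalities are equalities. Lemma 1(b) gives $R_f\ge R^*(P(\rho))$.

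Finally, Theorem 2 gives $\mathcal C_s(R_f)\subseteq\mathcal C_{\rm dms}$, and every point of $\mathcal C_{\rm dms}$ is dominated by some $\mathbf b(\rho)$. The second equivalence follows because $R^*(P(\rho))$ is largest at $\rho=1$. ∎

Deterministic codes can be run with perfect output feedback. Theorems 1 and 2 of [1] therefore hold with strong secrecy.

**Corollary 1.** Let $R_f\ge0$. If $Q=0$, assume that the transmitters may share randomness; if $Q>0$, deterministic codes suffice.

(a) The secrecy sum capacity is $\Gamma\big((\sqrt{P_1}+\sqrt{P_2})^2,R_f\big)$.

(b) If $Q=0$, then $\mathcal C_s(R_f)$ is the union over $\rho\in[0,1]$ of the nonnegative pairs with

$$R_2\le C\big((1-\rho^2)P_2\big),\qquad R_1+R_2\le C(P(\rho))-\Big[C\Big(\frac{P(\rho)}{1+\sigma_2^2}\Big)-R_f\Big]^+ .$$

(c) If a nonnegative pair $(R_1,R_2)$ satisfies (4.10), then $(R_1,[R_2-\frac12\ln2]^+)\in\mathcal C_s(R_f)$.

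*Proof:* For (a), $\Gamma$ is nondecreasing in $P$, so Theorem 2 gives the upper bound. Theorem 1 with $\rho=1$ attains it. For (b), Lemma 1(c) makes (3.1) and (4.10) identical.

For (c), let $q=(1-\rho^2)P_2$, and let $p,\kappa$ belong to the maximizer used in Theorem 1. If $q>p$, then $R_2\le\Gamma\le C(\kappa p)\le C(\kappa q)$, so the pair itself satisfies (3.1). If $q\le p$, then (2.7) and $\kappa>0$ give

$$1+\kappa q\ge\max\{1,q\}\ge(1+q)/2 .$$

Thus $C(\kappa q)\ge C(q)-\frac12\ln2$. ∎

### D. Comparison and numerical examples

The bounding methods of [7] and [13] lead to the constraint $R_1+R_2\le I(X_1,X_2,S;Y|Z)+R_f$. This corresponds to deleting $\beta^2d$ from $G_2$. It underestimates the least feedback rate whenever $Q>0$ and $R^*>0$. Lemma 3 supplies the missing term.

The threshold $R^*(P)$ vanishes exactly when $Q\sigma_2^2\ge(P+\sigma_1^2)(P+Q+\sigma_1^2)$. This is the low-power regime in which Costa's rate was shown to be securely achievable in [11]; see also [13].

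The table evaluates (1.1), in bits per channel use, for the two examples of [1] with their original noise variances.

| $P_1$ | $P_2$ | $Q$ | $\sigma_1^2$ | $\sigma_2^2$ | Least $R_f$ for $\mathbf b(0)$ | Least $R_f$ for all of $\mathcal C_{\rm dms}$ |
|---|---|---|---|---|---|---|
| 1 | 1.5 | 0 | 0.1 | 1.2 | 0.774 | 1.133 |
| 10 | 3 | 5 | 10 | 20 | 0.235 | 0.407 |

## V. Conclusion

For the channels of [1], we found the exact feedback rate at which secrecy stops costing rate, and showed that strong secrecy needs no more. We also found the secrecy sum capacity at every feedback rate, assuming shared randomness when there is no state. Three questions remain open.

- For $Q>0$ and $R_f$ below the threshold, can the gap in $R_2$ between (3.1) and (4.10) be closed?
- For $Q=0$ and $R_f$ below the threshold, what is the region when the transmitters have only private randomness?
- What is the threshold for a wiretapper that is not physically degraded?

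## Appendix A: Proof of Lemma 1

Put $m=Q/((1+P)(1+P+Q))$. At Costa's triple $(p,a,\beta)=(P,1,1/(1+P))$ we have $r=0$, $\beta^2d=m$ and $1/V=1/(1+P)-m$. Hence $G_1=C(P)$, $G_2>0$, and

$$C(P)-G_2=\frac12\ln\Big(1+\frac{P(c-m)}{1+c-m}\Big).\tag{A1}$$

The positive part of (A1) is $R^*(P)$.

(a) Costa's triple shows that $\Gamma>0$, and (2.7) gives $G_1\le C(p)\le C(P)$. Let $(P^{(n)},R_f^{(n)})\to(P,R_f)$. Take triples in $\mathcal A(P^{(n)})$ whose objective values converge to some $g>0$. Since $G_1\le C(p)$, their values of $p$ are eventually bounded away from zero. All three coordinates are bounded. A subsequence therefore converges to a triple in $\mathcal A(P)$ with objective value $g$. This proves both attainment and upper semicontinuity.

(b) If $\Gamma=C(P)$, every maximizer has $G_1=C(P)$, so $p=P$ and $\kappa=1$. For $Q>0$ this forces $a=1$ and $r=0$, which is Costa's triple. For $Q=0$ the value of $\beta$ is immaterial. Thus $\Gamma=C(P)$ exactly when $R_f$ is at least (A1), that is, when $R_f\ge R^*(P)$. Since $m$ is nonincreasing in $P$, $R^*$ is nondecreasing.

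(c) For $Q=0$ we have $d=0$, $G_1=C(p)$ and $G_2=C(p)-C(p/(1+\sigma_2^2))$. Both increase with $p$. ∎

## Appendix B: Proof of Lemma 2

(a) Let $\imath_1$ and $\imath_2$ be the information densities of $(A^n;O^n)$ and $(A^n,B^n;O^n)$. The output density relative to $P_O^n$ is the average of $e^{\imath_2}$ over the codebook. Call a term good if

$$\imath_1\le n(R'-\zeta)\quad\text{and}\quad\imath_2\le n(R'+R''-\zeta).$$

The other terms contribute to the expected $L^1$ distance at most twice the probability, under $P_{ABO}^n$, that one of these inequalities fails. For small $\zeta>0$, this is exponentially small by Chernoff's bound.

Fix $o^n$ and consider the average of the good terms. Terms with different $j$ are independent. Distinct terms with the same $j$ are independent given $A^n(j)$, with conditional mean at most $e^{\imath_1}\mathbf 1\{\imath_1\le n(R'-\zeta)\}$. Over the codebook, $E[e^{\imath_1}]=E[e^{\imath_2}]=1$. The diagonal and off-diagonal terms therefore each contribute at most $e^{-n\zeta}$ to the variance. The good terms thus add at most $\sqrt2e^{-n\zeta/2}$ to the expected $L^1$ distance.

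(b) Condition on $A^n(j)$ and use the information density of $(B^n;O^n)$ given $A^n$. The same argument applies, with only diagonal terms. ∎

## Appendix C: Proof of Lemma 3

We move from the wiretapper's observation to one that contains $S$. Along the way, the view of $S$ sharpens and the view of $Y$ weakens.

*The I-MMSE identity.* Let $\nu_1,\nu_2$ be standard Gaussian vectors, independent of each other and of everything else. For $A$ with finite second moment and any side information $H$, the identity of [18] reads

$$\frac{d}{du}\,\frac2NI(A;\sqrt uA+\nu_1|H)=\big\|A-E[A|\sqrt uA+\nu_1,H]\big\|^2 .$$

Apply it to one observation at a time, with the other as side information. The partial derivatives of

$$(u,\gamma)\mapsto\frac2NI(S,Y;\sqrt uS+\nu_1,\sqrt\gamma Y+\nu_2|J)$$

are then the mean-square errors of $S$ and of $Y$. These are jointly continuous, because the conditional means are almost surely continuous in $(u,\gamma)$ by Bayes' formula, and their squares are uniformly integrable. So the chain rule applies along smooth paths.

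*Step 1: the path.* Define

$$c'=\frac{c-\beta(\beta+r)d}{1+\beta rd},\qquad\lambda=\beta+r(1+c').$$

By (4.3), $c'\ge0$, and so $\lambda>\beta$. Direct substitution gives

$$c'+\beta\lambda d=c,\qquad(1+c')(1+\beta rd)=1+c-\beta^2d .\tag{A2}$$

For $u\ge0$, let

$$D=\frac1{u+1/d},\qquad\gamma=c'+\beta\lambda D,\qquad\tilde S_u=\sqrt u\,S+\nu_1,\qquad\tilde Y_u=\sqrt\gamma\,Y+\nu_2 .$$

Then $\gamma(0)=c$, $\gamma(\infty)=c'$ and $\gamma'(u)=-\beta\lambda D^2$. Put $O_u=(\tilde S_u,\tilde Y_u,J)$ and

$$\Phi(u)=\frac2NI(Y;\tilde S_u,\tilde Y_u|J)=\frac2N\big[I(S,Y;\tilde S_u,\tilde Y_u|J)-I(S;\tilde S_u|Y,J)\big].$$

In particular, $\Phi(0)=\frac2NI(Y;Z|J)$.

*Step 2: the derivative.* Let $\hat S=E[S|\tilde S_u,Y,J]$, which also equals $E[S|O_u,Y]$. Define

$$M(u)=\|S-\hat S\|^2,\qquad A=\hat S-E[S|O_u],\qquad B=Y-E[Y|O_u].$$

The error $S-\hat S$ is orthogonal to both $A$ and $B$. Hence $\|S-E[S|O_u]\|^2=M+\|A\|^2$, and the I-MMSE identity gives

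$$\Phi'(u)=\|A\|^2-\beta\lambda D^2\|B\|^2 .\tag{A3}$$

*Step 3: comparison with a linear estimate.* By the same orthogonality, the minimum mean-square error of $S-\lambda DY$ given $O_u$ is $M+\|A-\lambda DB\|^2$. The definitions give $(1/D+\beta r)\lambda D=\beta+r+r\gamma$. Therefore

$$\begin{aligned}&(1/D+\beta r)(S-\lambda DY)-\big(\sqrt u\,\tilde S_u-r\sqrt\gamma\,\tilde Y_u\big)\\&\qquad=(1/d+\beta r)S-(\beta+r)Y-\sqrt u\,\nu_1+r\sqrt\gamma\,\nu_2 .\end{aligned}$$

By (4.1), the squared norm of the right side is at most

$$1/d+2\beta r+r^2+u+r^2\gamma=(1/D+\beta r)(1+r\lambda D).$$

The subtracted vector is a function of $O_u$. Dividing by $(1/D+\beta r)^2$, we obtain

$$M+\|A-\lambda DB\|^2\le\frac{D(1+r\lambda D)}{1+\beta rD}=D+\frac{r(\lambda-\beta)D^2}{1+\beta rD}.\tag{A4}$$

For $0<s<1$ and any random vector $E$, convexity gives $\|E\|^2\le\|A\|^2/s+\|E-A\|^2/(1-s)$. Take $E=\lambda DB$ and $s=\beta/\lambda$, and put $\theta=\beta/(\lambda-\beta)$. Then (A3) and (A4) yield

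$$-\Phi'(u)\le\theta\|A-\lambda DB\|^2\le\frac{\beta rD^2}{1+\beta rD}+\theta\,(D-M).\tag{A5}$$

*Step 4: integration.* Since $D'=-D^2$, for $t>0$ we have

$$\int_0^t\frac{\beta rD^2}{1+\beta rD}\,du\le\ln(1+\beta rd),\qquad\int_0^tD\,du=\ln(1+td).$$

By the I-MMSE identity and (4.2),

$$\int_0^tM\,du=\frac2N\big[h(\tilde S_t|Y,J)-h(\nu_1)\big]\ge\frac2N\big[h(\sqrt t\,S|Y,J)-h(\nu_1)\big]\ge\ln(td).$$

The weight $\theta$ does not depend on $u$, so (A5) integrates to

$$\Phi(0)\le\Phi(t)+\ln(1+\beta rd)+\theta\ln\Big(1+\frac1{td}\Big).\tag{A6}$$

Finally, $S$ and $T$ are functions of $(\Theta,J)$, and $\|Y-T\|^2\le1$. Hence

$$\begin{aligned}\frac N2\Phi(t)&\le I(Y;\Theta|J)+I(Y;\tilde Y_t|\Theta,J)\\&\le I(Y;\Theta|J)+h\big(\sqrt{\gamma(t)}\,(Y-T)+\nu_2\big)-h(\nu_2)\\&\le I(Y;\Theta|J)+\frac N2\ln(1+\gamma(t)).\end{aligned}$$

Substitute this in (A6) and let $t\to\infty$. The second identity in (A2) gives (4.4). ∎

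## References

[1] B. Dai, C. Li, Y. Liang, Z. Ma and S. Shamai, "Self-secure capacity-achieving feedback schemes of Gaussian multiple-access wiretap channels with degraded message sets," *IEEE Trans. Inf. Forensics Security*, vol. 17, 2022; arXiv:2007.14555. Theorem numbers refer to the arXiv version.

[2] Y.-H. Kim, A. Sutivong and S. Sigurjónsson, "Multiple user writing on dirty paper," *Proc. IEEE ISIT*, 2004.

[3] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[4] R. Ahlswede and N. Cai, "Transmission, identification and common randomness capacities for wire-tap channels with secure feedback from the decoder," *Lecture Notes in Computer Science*, vol. 4123, 2006.

[5] D. Gündüz, D. R. Brown and H. V. Poor, "Secret communication with feedback," *Proc. ISITA*, 2008.

[6] B. Dai, C. Li, Y. Liang, Z. Ma and S. Shamai, "Impact of action-dependent state and channel feedback on Gaussian wiretap channels," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

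[7] E. Ardestanizadeh, M. Franceschetti, T. Javidi and Y.-H. Kim, "Wiretap channel with secure rate-limited feedback," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[8] A. Cohen and A. Cohen, "Wiretap channel with causal state information and secure rate-limited feedback," *IEEE Trans. Commun.*, vol. 64, 2016.

[9] P. Xu *et al.*, "Multiple access wiretap channel with partial rate-limited feedback," *IEEE Trans. Inf. Forensics Security*, 2024.

[10] A. Gohari and G. Kramer, "Dependence balance and capacity bounds for multiterminal communication and wiretap channels," arXiv:2009.14814.

[11] C. Mitrpant, A. J. H. Vinck and Y. Luo, "An achievable region for the Gaussian wiretap channel with side information," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[12] Y. Chen and A. J. H. Vinck, "Wiretap channel with side information," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[13] M. El-Halabi, T. Liu, C. N. Georghiades and S. Shamai, "Secret writing on dirty paper: A deterministic view," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

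[14] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[15] A. Khisti, S. Diggavi and G. Wornell, "Secret-key agreement with channel state information at the transmitter," arXiv:1009.3052.

[16] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[17] Z. Goldfeld, P. Cuff and H. H. Permuter, "Wiretap channels with random states non-causally available at the encoder," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[18] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[19] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[20] A. Sutivong, M. Chiang, T. M. Cover and Y.-H. Kim, "Channel capacity and state estimation for state-dependent Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

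[21] Z. Zhang, "Estimating mutual information via Kolmogorov distance," *IEEE Trans. Inf. Theory*, vol. 53, 2007.
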